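\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\out}{\widetilde{\mu}}
\newcommand{\Xbar}{\overline{X}_n}
\newcommand{\Sbar}{\overline{\Sigma}_n}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Es}{\mathcal{E}_{\mathrm{samp}}}
\newcommand{\coremean}{\mathtt{COREMEAN}}
\newcommand{\adacore}{\mathtt{ADACORE}}

\title{A Short Proof for Fast Adaptive Private Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

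\begin{document}
\maketitle

\begin{abstract}
Duchi, Haque, and Kuditipudi showed that the mean of a $d$-variate
sub-Gaussian distribution with unknown, possibly singular, covariance can be
estimated under $(\eps,\delta)$-differential privacy with nearly optimal
Mahalanobis error, in time $\widetilde O(nd^2)$ and with $n$ nearly linear in
$d$. We give a short, self-contained proof that also covers heavier tails. Our
estimator prunes points of high leverage, lets the exponential mechanism decide
where to stop, and returns a randomly weighted average of what remains. Earlier
proofs construct mean and covariance estimates that are stable under a change
of one observation. Ours needs only an inclusion between pruned sets and a
comparison of two univariate Gaussians, because the mechanism's penalty for
deleting a point cancels the privacy cost of putting it back.
\end{abstract}

\section{Introduction}

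The sample mean adapts to the covariance of the data, and this takes one line
to prove. We show that a fast private estimator with the same property takes
only a few pages.

Let $X_1,\dots,X_n\in\R^d$ be i.i.d.\ with unknown mean $\mu$ and covariance
$\Sigma$, let $\Xbar$ be their average, and write $\lambda=\log\frac1\delta$.
Duchi, Haque, and Kuditipudi~\cite{DHK} prove that for $\eps\le8$ and
$\delta\le\frac1n$ there is an $(\eps,\delta)$-differentially private estimator
$\out$, computable in time $O(nd^2\lambda/\eps)$, that on sub-Gaussian data
with $n=\widetilde\Omega(d/\eps^2)$ has Mahalanobis error
\begin{equation}\label{eq:rate}
  \norm{\out-\mu}_\Sigma^2
  \le \widetilde O(1)\left[\frac{d+\lambda}{n}
  +\frac{d^2\lambda^2}{n^2\eps^2}\right]
\end{equation}
with probability at least $1-\delta$. Their theorem is in fact more general.
Suppose that, with probability $1-\beta$, every $\norm{X_j-\mu}_\Sigma^2$ is at
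most a small multiple of $B$ and the empirical covariance is comparable to
$\Sigma$. If $n\ge cB\lambda^2/\eps^2$ and $\delta\ge e^{-d}$, then
\begin{equation}\label{eq:general}
  \norm{\out-\Xbar}_\Sigma\le\frac{c\sqrt{Bd}\,\lambda}{n\eps}
\end{equation}
with probability at least $1-\beta-5\delta$. The covariance may be singular,
and a doubling search removes the need to know $B$.

We prove this theorem using a different estimator, $\coremean$
(Algorithm~\ref{alg:core}). It has the same running time, is private on all
inputs (Theorem~\ref{thm:privacy}), and attains~\eqref{eq:general} as soon as
$n\ge cB\lambda/\eps$, with no lower bound on $\delta$
(Theorem~\ref{thm:accuracy}).

The difficulty in this problem is that pruning cascades. Deleting one outlier
shrinks the empirical covariance and may expose others, so adjacent samples can
leave sets of survivors that differ in many points. Most of the work in earlier
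proofs goes into suppressing this effect. We allow it, and choose among the
candidate sets of survivors with a penalty $e^{-\eta}$ for each deleted point,
where $e^{\eta}$ is the privacy cost of adding one point to a noisy average.
Apart from the changed observation, each candidate for one sample lies
\emph{inside} a candidate for the other. If the latter has $r$ more points,
then comparing the two noisy averages costs a factor $e^{\eta r}$, and the
larger set has gained the same factor in weight. The two cancel.

\subsection{Related work}

Brown, Gaboardi, Smith, Ullman, and Zakynthinou~\cite{BGSUZ} avoid private
covariance estimation by adding noise shaped like an unreleased empirical
covariance, as we do; their estimators take exponential time. Duchi et
al.~\cite{DHK} make the approach efficient in two phases. They prune at noisy
thresholds to estimate the covariance, which they analyze by coupling, and then
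use random groups and private top-$k$ selection to estimate the mean.

The closest work to ours, and the simplest earlier proof we know, is that of
Brown, Hopkins, and Smith~\cite{BHS}, who treat full-rank sub-Gaussian
distributions and already obtain the sample size $\widetilde O(d\lambda/\eps)$.
The largest good subsets of Section~\ref{sec:pruning}, their greedy
computation, and the inclusion (C.i) below are theirs, and we reprove what we
need. From that starting point they average the subsets into fractional
weights, prove the weights stable in $\ell_1$ when a score is small, bound the
sensitivity of the score, and test it by propose-test-release~\cite{DL}. They
then deduce nuclear-norm stability of the covariance, give a second
construction for the mean, and compare multivariate Gaussians that differ in
both parameters. In work on private sampling, Zare Moayedi, Yassaee, and
Ebrahimi~\cite{ZYE} merge the two constructions by appending a constant
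coordinate to each observation, a device we also use. They retain the averaged
weights, the score, the test, and the nuclear-norm bound.
Proposition~\ref{prop:main} replaces all four, and leaves only a univariate
density ratio to compute.

Our other ingredients also have precedents. The selection step is an
exponential mechanism~\cite{MT}, and shifting an index by one between adjacent
samples underlies the shifted inverse mechanism~\cite{FDY}. Kohli and
Laskowski~\cite{KL} and Linder et al.~\cite{LRSS} privatize black-box functions
by searching exhaustively for large stable subsets. The latter make a Lipschitz
function monotone by adding the size of the set, and our
inequality~\eqref{eq:monotone} is an analogue for distributions. Geometric
weights on subsample sizes, together with a fixed weight on a default output,
appear in recent work on private learning~\cite[Sec.~4.2.2]{PAC}. That Gaussian
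combinations of data points hide a rank-one change goes back to Blocki et
al.~\cite{BBDS}, and Lu et al.~\cite{LMWZ} reduce the question to a scalar one
governed by leverage. Our contribution is the cancellation described above,
which makes the inclusion (C.i) sufficient for privacy.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:algorithms}
defines the estimator. Section~\ref{sec:privacy} derives its privacy from two
short lemmas, which we prove in Section~\ref{sec:proofs}.
Section~\ref{sec:accuracy} treats accuracy, including adaptation to an unknown
$B$.

\section{Preliminary definitions and privacy properties}\label{sec:prelim}

\subsection{Notation}

Throughout, $n\ge2$, $0<\eps\le8$, $0<\delta\le\frac1n$, and
$\lambda=\log\frac1\delta\ge\log2$. The letter $c$ stands for sufficiently
large numerical constants. For $\Sigma\succeq0$ with pseudoinverse
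$\Sigma^\dagger$, we set $\norm{u}_\Sigma^2=u^T\Sigma^\dagger u$ if $u$ lies in
the column space of $\Sigma$, and $\norm{u}_\Sigma=\infty$ otherwise. In the
first case, $\langle u,v\rangle^2\le\norm{u}_\Sigma^2\,v^T\Sigma v$ for all
$v$. Gaussian distributions may be degenerate. We use the tail bound
$\P(|g|>u)\le e^{-u^2/2}$ for $g\sim\normal(0,1)$ and $u\ge0$.

\subsection{Privacy definition and basic properties}

\begin{definition}
For distributions $P$ and $Q$, write $P\approx_{\eps,\delta}Q$ if
$P(O)\le e^\eps Q(O)+\delta$ and $Q(O)\le e^\eps P(O)+\delta$ for every event
$O$. Samples $x,x'\in(\R^d)^n$ are \emph{adjacent} if they differ in at most
one observation. An algorithm is \emph{$(\eps,\delta)$-differentially private}
if its output distributions $P,P'$ on any adjacent samples satisfy
$P\approx_{\eps,\delta}P'$.
\end{definition}

Applying the same randomized map to both distributions preserves
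$\approx_{\eps,\delta}$ (post-processing). Running several private algorithms
with independent randomness adds their privacy parameters (basic composition).
See~\cite[Prop.~2.1 and Thm.~3.16]{DR}. We need composition only in
Section~\ref{sec:heavy}.

\section{Algorithms}\label{sec:algorithms}

The estimator computes a nested family of outlier-free subsets, picks one at
random, and averages over it. Only the average is released.

\subsection{Pruning}\label{sec:pruning}

Given a sample $x$, let $y_j=(1,x_j)\in\R^{d+1}$ and
$A_S=\sum_{j\in S}y_jy_j^T$ for $S\subseteq[n]$. For $t>0$, call $S$
\emph{$t$-good} if
\begin{equation}\label{eq:good}
  t\,y_jy_j^T\preceq A_S\quad\text{for all }j\in S,
\end{equation}
or equivalently, if each leverage score $y_j^TA_S^\dagger y_j$, $j\in S$, is at
most $1/t$. Since $A_S$ increases with $S$, a union of $t$-good sets is
$t$-good. Hence there is a $t$-good set containing all the others, which we
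call the \emph{core} $C_t(x)$. It shrinks as $t$ grows.

To compute it, start from any $S\supseteq C_t(x)$ and repeatedly delete an
index that violates~\eqref{eq:good}. No index of the core is ever deleted,
because $A_S\succeq A_{C_t(x)}$ throughout. The final set is $t$-good, so it
equals the core.

\subsection{The private mean estimation algorithm}

For a threshold $B\ge1$, set
\begin{equation}\label{eq:params}
  \eta=\frac\eps8,\qquad
  k=\left\lceil\frac{4\lambda}{\eta}\right\rceil,\qquad
  \gamma=e^{-\eta k},\qquad
  L=\frac{n}{4B},\qquad
  \sigma^2=\frac{16k}{\eta L}.
\end{equation}
Thus $\eta\le1$, $k\le48\lambda/\eps$, and $\gamma\le\delta^4$.

\begin{algo}[$\coremean_{B,\eps,\delta}$]\label{alg:core}
On input $x_1,\dots,x_n$:
\begin{enumerate}
\item If $n<32Bk$, return $\bot$.
\item For $\ell=0,\dots,k$, let $S_\ell=C_{2L-\ell}(x)$ and
  $r_\ell=n-|S_\ell|$. Let $w_\ell=e^{-\eta(\ell+r_\ell)}$ if $r_\ell\le k$,
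  and $w_\ell=0$ otherwise.
\item Draw $\ell$ from $\{\bot,0,\dots,k\}$ with probabilities proportional to
  $(\delta,w_0,\dots,w_k)$. If $\ell=\bot$, return $\bot$.
\item Draw independent $\xi_j\sim\normal(1,\sigma^2)$ and return
  $\out=\sum_{j\in S_\ell}\xi_jx_j\big/\sum_{j\in S_\ell}\xi_j$.
\end{enumerate}
\end{algo}

A single pruning pass finds $S_k\supseteq S_{k-1}\supseteq\cdots$ in turn. It
can stop after $k+1$ deletions, since all remaining weights are then zero. It
therefore needs the leverage scores of at most $k+1$ sets. For a set $S$, these
are the diagonal entries of the projector onto the column space of the matrix
with rows $y_j^T$, $j\in S$, and Gram--Schmidt gives them in $O(nd^2)$
arithmetic operations. As $k\le n$ whenever Step~2 is reached, the running time
is $O(nd^2\min\{n,\lambda/\eps\})$ on every input.

\section{Main privacy result}\label{sec:privacy}

Step~1 does not look at the data, so in this section we assume $n\ge32Bk$. Then
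$L\ge8k$ and $n\ge32k$. For nonempty $S\subseteq[n]$, let $Q_S$ be the
distribution of $\sum_{j\in S}\xi_jx_j/\sum_{j\in S}\xi_j$. Primes mark objects
computed from $x'$ in place of $x$. Privacy rests on two conditions.

\begin{itemize}
\item[(C.i)] \emph{Inclusion.} If $x$ and $x'$ agree outside index $i$ and
  $0\le\ell<k$, then $S_\ell\setminus\{i\}\subseteq S'_{\ell+1}$.
\item[(C.ii)] \emph{One-point closeness.} For every sample and
  $0\le\ell\le k$, if $U\subseteq S_\ell$ is nonempty,
  $|S_\ell\setminus U|\le k$, and $j\in S_\ell\setminus U$, then
  $Q_U\approx_{\eta,\gamma}Q_{U\cup\{j\}}$.
\end{itemize}

\begin{proposition}\label{prop:main}
Conditions (C.i) and (C.ii) imply that $\coremean$ is
$(6\eta,\delta)$-differentially private.
\end{proposition}

\begin{proof}
Fix an event $O\subseteq\R^d\cup\{\bot\}$ and samples $x,x'$ that agree outside
index $i$. Define the discounted probability
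\[
  h(S)=e^{-\eta(n-|S|)}Q_S(O).
\]
For $U$ and $j$ as in (C.ii), adding $j$ to $U$ multiplies the discount by
$e^\eta$, so
\begin{equation}\label{eq:monotone}
  h(U)\le h(U\cup\{j\})+\gamma
  \qquad\text{and}\qquad
  h(U\cup\{j\})\le e^{2\eta}h(U)+\gamma.
\end{equation}
The first inequality has no multiplicative loss, which lets us apply it many
times. We claim that for $0\le\ell\le k$,
\begin{equation}\label{eq:shift}
  w_\ell\,Q_{S_\ell}(O)
  \le e^{3\eta}\,w'_{\ell+1}\,Q'_{S'_{\ell+1}}(O)+e^{2\eta}(k+1)\gamma,
\end{equation}
where $w'_{k+1}=0$ and terms of weight zero are omitted.

If $\ell+r_\ell\ge k$, the left side is at most $\gamma$. Otherwise $\ell<k$,
and $T=S_\ell\setminus\{i\}$ has at least $n-k$ elements. By (C.i),
$S'_{\ell+1}$ arises from $T$ by adding at most $k$ indices, and in particular
$r'_{\ell+1}\le k$. Use~\eqref{eq:monotone} for $x$ to delete $i$ from
$S_\ell$, if it is present, and then for $x'$ to add these indices one at a
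time. Since $x$ and $x'$ agree on $T$,
\[
  h(S_\ell)\le e^{2\eta}h(T)+\gamma
  \qquad\text{and}\qquad
  h(T)=h'(T)\le h'(S'_{\ell+1})+k\gamma.
\]
Combining these bounds and multiplying by $e^{-\eta\ell}$
gives~\eqref{eq:shift}.

It remains to normalize. Let $N=\delta+\sum_\ell w_\ell$, and let $p$ be the
probability that the output on $x$ lies in $O$, so that
$pN=\delta\,\mathbf 1\{\bot\in O\}+\sum_\ell w_\ell Q_{S_\ell}(O)$.
Summing~\eqref{eq:shift} gives
\[
  pN\le e^{3\eta}p'N'+\rho,
  \qquad\text{where}\quad
  \rho=e^{2\eta}(k+1)^2\gamma
  \le 8\Big(\frac n{16}\Big)^2\delta^4\le\frac{\delta^2}{32}.
\]
Exchanging $x$ and $x'$ and taking $O$ to be the whole space gives
$N'\le e^{3\eta}N+\rho$. Because $N\ge\delta$ and $e^3+1<32$, we conclude that
\[
  p\le e^{6\eta}p'+\frac{(e^{3\eta}+1)\rho}{N}\le e^{6\eta}p'+\delta.
  \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:privacy}
For all $B\ge1$, $0<\eps\le8$, and $0<\delta\le\frac1n$, the algorithm
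$\coremean_{B,\eps,\delta}$ is $(\eps,\delta)$-differentially private.
\end{theorem}

\begin{proof}
Since $6\eta\le\eps$, we need only check the two conditions. They follow from
two lemmas, proved in Section~\ref{sec:proofs}.

\begin{lemma}[Deleting points]\label{lem:delete}
Let $S$ be $t$-good and let $U\subseteq S$ satisfy $|S\setminus U|\le r\le t$.
Then $(t-r)y_jy_j^T\preceq A_U$ for every $j\in S$.
\end{lemma}

\begin{lemma}[Adding a point]\label{lem:add}
Let $L\ge8k$. If $j\notin U$ and $L\,y_jy_j^T\preceq A_U$, then
$Q_U\approx_{\eta,\gamma}Q_{U\cup\{j\}}$.
\end{lemma}

By Lemma~\ref{lem:delete} with $r=1$, the set $S_\ell\setminus\{i\}$ is
$(2L-\ell-1)$-good for $x$. As it omits $i$, it is equally good for $x'$, and
so it lies in $S'_{\ell+1}$. This is (C.i). For $U$ and $j$ as in (C.ii),
Lemma~\ref{lem:delete} with $r=k$ gives
$A_U\succeq(2L-2k)y_jy_j^T\succeq L\,y_jy_j^T$, and Lemma~\ref{lem:add}
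applies.
\end{proof}

\section{Accuracy analysis}\label{sec:accuracy}

Now let $X_1,\dots,X_n$ be i.i.d.\ with mean $\mu$ and covariance
$\Sigma\succeq0$. As in~\cite{DHK}, take $n$ even and let
$\Sbar=\frac1n\sum_{j\le n/2}(X_j-X_{n/2+j})(X_j-X_{n/2+j})^T$.

\begin{assumption}\label{ass:conc}
For some $M\ge1$, the event
\[
  \Es=\Big\{\max_{j\le n}\norm{X_j-\mu}_\Sigma\le M/4
  \ \text{ and }\ \Sbar\succeq\tfrac12\Sigma\Big\}
\]
has probability at least $1-\beta$.
\end{assumption}

The concentration event of~\cite[Sec.~5]{DHK} is contained in $\Es$, with the
same $M$. The requirement $M\ge1$ is automatic unless $\Sigma=0$: if
$v^T\Sigma v=1$, then on $\Es$ we have $\frac12\le v^T\Sbar v\le M^2/8$.

We work on the slightly smaller event
$\cE=\Es\cap\{\sum_j\norm{X_j-\mu}_\Sigma^2\le3nd\}$. The independent variables
$W_j=\min\{\norm{X_j-\mu}_\Sigma^2/M^2,1\}$ satisfy
$\E e^{W_j}\le1+2\E W_j\le e^{2d/M^2}$, so Markov's inequality gives
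\begin{equation}\label{eq:trace}
  \P(\Es\setminus\cE)\le\P\Big(\sum_jW_j>\frac{3nd}{M^2}\Big)
  \le e^{-nd/M^2}\le\delta
  \qquad\text{whenever } n\ge M^2\lambda.
\end{equation}

\subsection{Accuracy of $\coremean$}

\begin{theorem}\label{thm:accuracy}
Let Assumption~\ref{ass:conc} hold, let $B\ge M^2$, and let
$n\ge cB\lambda/\eps$. With probability at least $1-\beta-4\delta$, the output
$\out=\coremean_{B,\eps,\delta}(X_1,\dots,X_n)$ is not $\bot$ and
\[
  \norm{\out-\Xbar}_\Sigma\le\frac{c\sqrt{Bd}\,\lambda}{n\eps}.
\]
\end{theorem}

Since $\lambda/\eps\ge\frac18\log2$, this covers the range
$n\ge cB\lambda^2/\eps^2$ of~\eqref{eq:general}. The proof consists of two
lemmas about a fixed sample in $\cE$. Both use the bound
$\norm{X_j-\Xbar}_\Sigma\le M/2$, which holds there by the triangle inequality.

\begin{lemma}\label{lem:pass}
Fix a sample in $\cE$. If $B\ge M^2$ and $n\ge32Bk$, then every $S_\ell$ equals
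$[n]$, and $\out=\bot$ with probability at most $\delta$.
\end{lemma}

\begin{proof}
The set $[n]$ is $2L$-good precisely when $2Lf(X_i)^2\le\sum_jf(X_j)^2$ for
every $i$ and every affine function $f(z)=v_0+\langle v,z\rangle$. Applying
$a^2+b^2\ge\frac12(a-b)^2$ to each pair $(j,n/2+j)$ gives
\[
  \sum_jf(X_j)^2=nf(\Xbar)^2+\sum_j\langle v,X_j-\Xbar\rangle^2
  \ge nf(\Xbar)^2+\frac n2v^T\Sbar v
  \ge nf(\Xbar)^2+\frac n4v^T\Sigma v.
\]
On the other hand, $f(X_i)^2\le2f(\Xbar)^2+\frac12M^2\,v^T\Sigma v$. As
$2L=\frac n{2B}$ and $B\ge M^2\ge1$, the set $[n]$ is $2L$-good. Hence every
$S_\ell$ is $[n]$, and $w_0=1$, while $\bot$ has weight $\delta$.
\end{proof}

\begin{lemma}\label{lem:error}
Fix a sample in $\cE$ and any $B\ge1$. With probability at least $1-2\delta$,
either $\out=\bot$ or
$\norm{\out-\Xbar}_\Sigma\le c(M+\sqrt{Bd})\lambda/(n\eps)$.
\end{lemma}

\begin{proof}
Condition on reaching Step~4 with a set $S$, so that $|S|\ge n-k$, $L\ge8k$,
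and $n\ge32k$. Writing $\xi_j=1+\sigma g_j$ with $g_j$ standard normal, we have
\[
  \out-\Xbar
  =\frac{\sigma G-\sum_{j\notin S}(X_j-\Xbar)}{|S|+\sigma\sum_{j\in S}g_j},
  \qquad\text{where}\quad G=\sum_{j\in S}g_j(X_j-\Xbar).
\]
Here $\sigma^2\le2/\eta$ and $\lambda\le\eta k/4$. So with probability at least
$1-\delta$, the denominator is at least
$n-k-\sigma\sqrt{2n\lambda}\ge n-k-\sqrt{nk}\ge n/2$.

The sum over $j\notin S$ has norm at most $kM/2$. The variable
$\norm{G}_\Sigma^2$ is a nonnegative combination of squared standard normals,
with coefficients summing to
\[
  \sum_{j\in S}\norm{X_j-\Xbar}_\Sigma^2
  \le\sum_{j\le n}\norm{X_j-\mu}_\Sigma^2\le3nd.
\]
By convexity, $\E\exp(\norm{G}_\Sigma^2/(12nd))\le\E e^{g_1^2/4}=\sqrt2$. Hence
$\norm{G}_\Sigma^2\le18nd\lambda$ except with probability
$\sqrt2\,\delta^{3/2}\le\delta$. On these two events the error is at most
$(kM+2\sigma\sqrt{18nd\lambda})/n$. Now substitute $k\le48\lambda/\eps$ and
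$\sigma^2=64Bk/(\eta n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
The hypothesis on $n$ gives $n\ge32Bk$ and $n\ge M^2\lambda$.
By~\eqref{eq:trace}, $\P(\cE)\ge1-\beta-\delta$. On $\cE$, apply
Lemmas~\ref{lem:pass} and~\ref{lem:error} and use $M\le\sqrt{Bd}$.
\end{proof}

\begin{example}[Sub-Gaussian data]\label{ex:subg}
Suppose that $Z_j=\Sigma^{\dagger/2}(X_j-\mu)$ is $\tau^2$-sub-Gaussian for
some $\tau\ge1$, meaning $\E e^{\langle v,Z_j\rangle}\le
e^{\tau^2\norm{v}_2^2/2}$ for all $v$. We use two standard
facts~\cite[Ch.~4]{V}, each valid with probability at least $1-e^{-u}$. A
$\tau^2$-sub-Gaussian vector in $\R^d$ has squared norm at most $c\tau^2(d+u)$.
If its covariance is $I$, then the empirical second moment matrix of at least
$c\tau^4(d+u)$ independent copies lies between $\frac12I$ and $\frac32I$.

Let $n\ge c\tau^4(d+\lambda)\lambda/\eps$. Apply the first fact to each $Z_j$
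and the second, within the column space of $\Sigma$, to
$(Z_j-Z_{n/2+j})/\sqrt2$. This gives Assumption~\ref{ass:conc} with
$M^2=c\tau^2(d+\lambda)$ and $\beta=2\delta$. The first fact also applies to
$n^{-1/2}\sum_jZ_j$. Taking $B=M^2$, we obtain
\[
  \norm{\out-\mu}_\Sigma^2
  \le c\tau^2\left[\frac{d+\lambda}{n}
  +\frac{d(d+\lambda)\lambda^2}{n^2\eps^2}\right]
\]
with probability at least $1-7\delta$. After rescaling $\delta$, this
is~\eqref{eq:rate} when $\delta\ge e^{-d}$. For smaller $\delta$ it
is~\eqref{eq:rate} at the sample size $n\ge d\lambda^2/\eps^2$ of~\cite{DHK},
because then $d\lambda^3/(n\eps)^2\le\lambda/n$.

The sharper rate of~\cite{BHS} follows as well. By the second fact,
$\sum_jZ_jZ_j^T\preceq\frac32nI$ with probability at least $1-\delta$. The
vector $G$ in Lemma~\ref{lem:error} then has covariance at most
$\frac32n\Sigma$, so $\norm{G}_\Sigma^2\le cn(d+\lambda)$ with probability at
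least $1-\delta$. As no point is deleted, for $\delta\ge e^{-d}$ we get
$\norm{\out-\Xbar}_\Sigma\le c\tau d\sqrt\lambda/(n\eps)$ with probability
$1-O(\delta)$.
\end{example}

\subsection{Adapting to heavy-tailed data}\label{sec:heavy}

Assumption~\ref{ass:conc} allows heavy tails, but $M$ is then large and usually
unknown. The doubling search of~\cite[Sec.~5.2]{DHK} applies to our estimator
too.

\begin{algo}[$\adacore_{\eps,\delta}$]
Let $B_t=2^{t-1}d$, $\eps_t=\eps/(2t^2)$, and $\delta_t=\delta/(2t^2)$. For
$t=1,2,\dots$, as long as $B_t\le n$, run $\coremean_{B_t,\eps_t,\delta_t}$.
Return the first output other than $\bot$, or $\bot$ if there is none.
\end{algo}

\begin{theorem}\label{thm:adaptive}
The algorithm $\adacore_{\eps,\delta}$ is $(\eps,\delta)$-differentially
private. Let Assumption~\ref{ass:conc} hold, let
$s=\max\{1,\log_2(4M^2/d)\}$, and suppose that
$n\ge c\max\{d,M^2\}s^2\log(s^2/\delta)/\eps$. Then on $\Es$, outside an event
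of probability at most $4\delta$, the output $\out$ is not $\bot$ and
\[
  \norm{\out-\Xbar}_\Sigma
  \le\frac{cs^2\log(s^2/\delta)\max\{M\sqrt d,\,d\}}{n\eps}.
\]
\end{theorem}

\begin{proof}
Privacy follows from Theorem~\ref{thm:privacy} by composition, since
$\sum_t1/(2t^2)<1$. Let $t^\star$ be the least $t$ with $B_t\ge M^2$. Then
$t^\star\le s$ and $B_{t^\star}\le2\max\{d,M^2\}$. By the hypothesis on $n$, we
have $B_{t^\star}\le n$ and call $t^\star$ passes Step~1. Fix a sample in
$\cE$. By Lemma~\ref{lem:pass}, the search returns a vector by round $t^\star$
except with probability $\delta$. By Lemma~\ref{lem:error}, every call
$t\le t^\star$ returns $\bot$ or meets the stated bound, except with total
probability $\sum_t2\delta_t\le2\delta$. Finally, add~\eqref{eq:trace}.
\end{proof}

The probability here is over both the sample and the algorithm. The
corresponding argument in~\cite{DHK} applies to each fixed sample in their
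concentration event. Ours applies to each fixed sample in $\cE$, and the
$4\delta$ includes the probability of $\Es\setminus\cE$.

\section{Proofs for pruning and averaging}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:delete}}

Every $l\in S$ satisfies $y_ly_l^T\preceq A_S/t$. Hence, for $j\in S$,
\[
  A_U=A_S-\sum_{l\in S\setminus U}y_ly_l^T
  \succeq\Big(1-\frac rt\Big)A_S\succeq(t-r)\,y_jy_j^T.
\]

\subsection{Proof of Lemma~\ref{lem:add}}

Let $V_S=\sum_{l\in S}\xi_ly_l\sim\normal(\sum_{l\in S}y_l,\sigma^2A_S)$.
Dividing its last $d$ coordinates by its first gives a draw from $Q_S$, so it
suffices to compare $V_U$ with $V_{U\cup\{j\}}$. By hypothesis
$A_U-Ly_jy_j^T\succeq0$, so we may draw
\[
  Y\sim\normal\Big(\sum_{l\in U}y_l,\ \sigma^2(A_U-Ly_jy_j^T)\Big).
\]
Put $a=1/(\sigma\sqrt L)$ and $b=1/L$, and let $\zeta$ be a scalar independent
of $Y$. Matching means and covariances shows that $Y+\sigma\sqrt L\,\zeta y_j$
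has the distribution of $V_U$ if $\zeta\sim\normal(0,1)$, and that of
$V_{U\cup\{j\}}$ if $\zeta\sim\normal(a,1+b)$. By post-processing, it remains
to show that
\[
  \normal(0,1)\approx_{\eta,\gamma}\normal(a,1+b).
\]

Let $R=2\sqrt{\eta k}\ge2$. From~\eqref{eq:params} and $L\ge8k$ we have
$aR=\eta/2$ and $bR^2\le\eta/2$, so $a\le\eta/4$ and $b\le\eta/8$. For
$|z|\le R$, the logarithm of the ratio of the two densities has absolute value
\[
  \left|\frac{bz^2+2az-a^2}{2(1+b)}-\frac{\log(1+b)}2\right|
  \le\frac{bR^2+2aR+a^2+b}{2}\le\eta.
\]
Since $a\le R/8$ and $b\le\frac18$, each distribution gives $\{|z|>R\}$
probability at most
\[
  \exp\Big(-\frac{(R-a)^2}{2(1+b)}\Big)\le e^{-R^2/4}=\gamma.
\]
Splitting any event according to whether $|z|\le R$ completes the proof.

\section{Discussion}

The privacy proof inverts no matrix and never refers to the dimension, which is
why singular covariances need no separate treatment.
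Proposition~\ref{prop:main} uses nothing about means: it applies to any family
of subsets satisfying (C.i) and any release rule that depends only on the
selected observations and satisfies (C.ii). It would be interesting to find
other estimation problems in which such a family can be computed quickly. We
have not optimized constants, and the gap that~\cite{DHK} leave between upper
and lower bounds under finitely many moments remains open here.

\end{document}
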